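# Sequence Reconstruction for the Single-Deletion $s$-Substitution Channel: Exact Values for $n\ge 40s+5q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of distinct reads needed to reconstruct a transmitted sequence is one more than the largest intersection of two error balls. We study this intersection for the $q$-ary channel with one deletion and at most $s$ substitutions. For sequences at Hamming distance at least $2$, Song, Cai and Quek determined its maximum for $s=1$ and bounded it for $s=2$. We determine the maximum exactly for all $q\ge2$, all $s\ge1$ and all lengths $n\ge40s+5q$, and show that every extremal pair differs by an adjacent transposition. For the same lengths, we also find the exact maximum over pairs at Hamming distance at least $d$, for every $1\le d\le n-4s-2$. The case $d=1$ gives the number of reads needed without coding.

## I. Introduction

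In the sequence reconstruction problem of Levenshtein [1], a receiver sees several distinct noisy copies, or reads, of one codeword and must recover it. DNA storage is a natural setting for this problem. Recovery is guaranteed exactly when the number of reads exceeds the *read coverage* of the code, which is the largest intersection size of the error balls of two codewords.

Channels with one type of error are treated in [1], and coded versions of the problem appear in [2], [3] for deletions and in [4] for insertions. Reconstruction codes for a single edit are given in [5]. For reads containing two types of error, Abu-Sini and Yaakobi [6] solved the binary single-insertion single-substitution case. They also computed the size of a single-deletion multiple-substitution ball.

Song, Cai and Quek [7] considered one deletion and one substitution. For $q$-ary sequences of length $n\ge\max\{\frac{q+23}{2},\frac{5q+19}{q-1}\}$ at Hamming distance at least $2$, they proved that the maximum intersection size is $2qn-3q-2-\delta_{q,2}$, where $\delta$ is the Kronecker delta. They asked for a tight bound with any fixed number $s$ of substitutions. For $q=2$ and $s=1$, Li, Sun and Ge [8] also obtained the value $3n-5$ at distance one, and the upper bound $2n+8$ for sequences that differ by complementing an alternating substring of length at least three. Reconstruction codes for this channel are constructed in [8], [9]. The closest work to ours is [10], where Song, Cai and Quek proved the upper bound
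$$(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)$$
for $s=2$ and Hamming distance at least $2$.

We answer the question of [7] with an exact formula, valid for $n\ge40s+5q$ (Theorem 1). Thus $s$ may grow linearly with $n$. For $s=1$ the formula gives the value of [7], although our length condition is stronger than theirs. For $s=2$ it gives
$$(q^2-1)n^2-(3q^2+5q-5)n+q^2+12q-2-\delta_{q,2}(n-4).$$
This determines the constant in [10] for $q\ge3$. For $q=2$ the maximum is $3n^2-18n+30$. So the binary upper bound of [10] is valid but, contrary to the tightness statement there, it is not attained up to an additive constant. Under the same length condition, Theorem 2 gives the exact maximum for every minimum Hamming distance $d\le n-4s-2$.

The method is to regard the number of substitutions needed to explain a read as a walk indexed by the position of the deletion. The classical reflection and time-reversal arguments for walks [11, Ch. III] then account for the overlaps between substitution balls.

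Section II states the results and collects some tools. Section III bounds the intersection for arbitrary pairs and maximizes it over pairs that differ in one alternating block. Section IV proves the theorems, and Section V lists remaining questions.

## II. Problem Description and Main Results

Let $[m,n]=\{m,\dots,n\}$, $[n]=[1,n]$ and $\Sigma_q=\{0,\dots,q-1\}$. Hamming distance is denoted by $d_H$. For a sequence $x$, let $x_{\setminus j}$ be the result of deleting $x_j$, and let $r(x)$ be the number of indices $j$ with $x_j\ne x_{j+1}$. We call $x$ *repeat-free* if all adjacent symbols differ. For $a\neq b$, let $A_L(ab)=abab\cdots$ have length $L$.

For $x,x'\in\Sigma_q^n$, define
$$B(x)=\{y\in\Sigma_q^{n-1}: d_H(y,x_{\setminus j})\le s\text{ for some }j\in[n]\},\qquad B(x,x')=B(x)\cap B(x').$$

An *$L$-block pair* is a pair
$$x=u\,A_L(ab)\,v,\qquad x'=u\,A_L(ba)\,v,$$
where $u$ and $v$ may be empty. Its Hamming distance is $L$. Every pair at distance one is a $1$-block pair, and the $2$-block pairs are the adjacent transpositions.

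Let $z$ be an indeterminate, and put
$$P=1+(q-1)z,\qquad \theta=\frac{1-z}{P},\qquad \lambda=1+\theta,\qquad \Gamma=\frac{1+z}{1-z}.$$
For a power series $F$, let $\langle F\rangle$ be the coefficient of $z^s$ in $P^{n-1}F$. For example, $\langle z^k/P^m\rangle=\binom{n-1-m}{s-k}(q-1)^{s-k}$.

**Theorem 1.** *Let $q\ge2$, $s\ge1$ and $n\ge40s+5q$. The maximum of $|B(x,x')|$ over all $x,x'\in\Sigma_q^n$ with $d_H(x,x')\ge2$ is*
$$N_2=\left\langle \frac{qz}{P}\Gamma+2\theta-\frac{2(q-2)z^2}{P^2}+(2n-4-\delta_{q,2})\frac{z\theta}{P}+q(q-2)(n-3)\frac{z^2\theta}{P^2}\right\rangle. \tag{1}$$
*Every pair attaining the maximum is a $2$-block pair.*

For other distances we need a family of numbers $N_L$. Its member with $L=2$ simplifies to (1), as we check in Section IV.

**Definition 1.** Let $1\le L\le 2s$. For $w\in\Sigma_q^{L-1}$ and $j\in[L]$, put
$$\phi_j=d_H(w,A_L(01)_{\setminus j}),\qquad \psi_j=d_H(w,A_L(10)_{\setminus j}).$$
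Then $\phi_1=\psi_L$, $\psi_1=\phi_L$, and $\phi_j+\psi_j$ does not depend on $j$. Call $w$ *balanced* if $\phi_1=\psi_1$. Let $\lambda_w=\lambda$ for balanced $w$ and $\lambda_w=1$ otherwise. Set
$$M_w=\min\{\phi_1,\psi_1\},\qquad \mu_w=M_w-\min_j\min\{\phi_j,\psi_j\},\qquad \pi_w=\frac{z^{M_w}}{P^{L-1}},$$
so that $0\le\mu_w\le M_w$. Define
$$\begin{aligned}
T_L&=\sum_{w:\,\phi_1=\psi_1}\pi_w, &\qquad R_L&=\sum_{w:\,\phi_1>\psi_1}\frac{z^{\phi_1}}{P^{L-1}},\\
H_L&=2R_L+\frac{qz}{P}T_L, & J_L&=\theta\Big(\delta_{q,2}R_L+\frac{(q-1)z}{P}T_L\Big),
\end{aligned}$$
$$E_L=\sum_w\pi_w\lambda_w\sum_{k=1}^{\mu_w}(1-\lambda_wz^k),$$
$$C_L=2\Gamma+2(L-1)\theta-\sum_w\pi_w\Big(\frac{1+\lambda_w^2z}{1-z}+\sum_{k=1}^{\mu_w}z^{-k}(1-\lambda_wz^k)^2\Big),$$
and finally
$$N_L=\big\langle C_L+(n-L)\theta H_L-J_L\big\rangle-\min\{\langle J_L\rangle,\langle E_L\rangle\}. \tag{2}$$
For every $L>2s$, let $N_L$ equal
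$$N_\infty=2\Big\langle\frac1{1-z}+\sum_{k\ge1}z^k(2-z^k)^2\Big\rangle.$$

**Theorem 2.** *Let $q\ge2$, $s\ge1$, $n\ge40s+5q$ and $1\le d\le n-4s-2$. Then*
$$\max\{|B(x,x')|:x,x'\in\Sigma_q^n,\ d_H(x,x')\ge d\}=\max_{L\ge d}N_L.$$
*In particular, the maximum is $N_\infty$ if $d>2s$. For $d=1$ it is $\max\{N_1,N_2\}$, where*
$$N_1=\Big\langle\Gamma-\frac{2z}{P}+q(n-2)\frac{z\theta}{P}\Big\rangle. \tag{3}$$

For $s=1$ we get $N_1=(2q-1)n-3q+1$, $N_2=2qn-3q-2-\delta_{q,2}$ and $N_\infty=2(q-1)(n-1)+10$. These agree with the values quoted from [7] and [8].

From now on we assume $n\ge40s+5q$.

### A. Intersection sizes of substitution balls

Let $I_h$ be the intersection size of two Hamming balls of radius $s$ in $\Sigma_q^{n-1}$ whose centers are at distance $h$. Thus $I_0$ is the size of one ball.

Let $1\le h\le 2s$, and let $c,c'\in\Sigma_q^h$ differ in every coordinate. Separating the last coordinate gives
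$$P^hH_h=\sum_{w\in\Sigma_q^h}z^{\max\{d_H(w,c),\,d_H(w,c')\}}. \tag{4}$$
Indeed, that coordinate contributes $qz$ if the two distances on the other coordinates are equal, and $P$ otherwise. Hence $I_h=\langle H_h/(1-z)\rangle$. We also put $\Theta_h=\langle\theta H_h\rangle$. For $h>2s$ we have $I_h=0$, and we put $\Theta_h=0$. Note that
$$H_1=\frac{qz}{P},\qquad H_2=\frac{2z}{P}+\frac{q(q-2)z^2}{P^2}=\frac{2z+(q^2-2)z^2}{P^2}. \tag{5}$$

**Lemma 1.** *The sequence $I_h$ is non-increasing. Moreover:*

1. $I_{2k-1}\le\frac12\,10^{-k}I_0$ *for $k\ge1$;*
2. $I_{2k-1}\le\frac32\left(\frac3{13}\right)^{k-1}I_2$ *for $k\ge2$;*
3. $I_1\le\frac q2I_2$ *and* $\Theta_2\ge\frac{12}{13}I_2$.

*Proof.* Make the centers differ in one more coordinate, and fix all other coordinates of $y$. Among the $q$ possible contributions of this coordinate to the two distances, $(0,0)$ and one copy of $(1,1)$ are replaced by $(0,1)$ and $(1,0)$. If one new contribution puts $y$ in both balls, so does $(0,0)$. If both do, so does $(1,1)$. Hence $I_{h+1}\le I_h$.

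1) A common element differs from one of the centers in at least $k$ of the $2k-1$ coordinates where the centers differ. The fraction of a ball having errors in $k$ prescribed coordinates is at most $(s/(n-1))^k\le40^{-k}$. Thus $I_{2k-1}\le2\binom{2k-1}{k}40^{-k}I_0\le\frac12 10^{-k}I_0$.

2) Let $\xi_j$ be the size of a Hamming ball of radius $s-j$ in $\Sigma_q^{n-4}$, with $\xi_j=0$ for $j>s$. Comparing consecutive spheres, and using (5), gives
$$\xi_{j+1}\le\frac{s\,\xi_j}{(q-1)(n-3-s)}\le\frac{\xi_j}{39(q-1)},\qquad I_2\ge2\xi_1+(q^2-2)\xi_2. \tag{6}$$
Let $h=2k-1$, where we may assume $h\le 2s$. In (4), each coordinate of $w$ agrees with $c$, with $c'$, or with neither. This gives $3^h$ patterns. Let $l$ count the coordinates of the third kind, and let $m$ be the larger of the other two counts. Then $l+m\ge k$, and the pattern contributes at most $(q-2)^l\xi_{l+m}$ to $I_h$.

By (6), this contribution is at most $39^{1-k}\xi_1$ if $m\ge1$, and at most $39^{1-k}(q-2)^2\xi_2$ for the single pattern with $m=0$. Therefore $I_h\le\frac12 3^h39^{1-k}I_2$, which is the claim.

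3) The first inequality follows from (5). Since $(1-z)^2=P-(q+1)z+z^2$ and $q+1\le3(q-1)$, (6) gives
$$\Theta_2\ge I_2-(q+1)\big(2\xi_2+(q^2-2)\xi_3\big)\ge\tfrac{12}{13}I_2. \qquad\blacksquare$$

### B. Formal weights and the notation $\succeq$

We write $F\equiv G$ for congruence modulo $z^{s+1}$. We write $F\succeq_\ell G$ if the coefficients of $z^0,\dots,z^s$ in $P^\ell(F-G)$ are nonnegative. This relation persists when $\ell$ increases, and for $\ell\le n-1$ it implies $\langle F\rangle\ge\langle G\rangle$. If $F\succeq_\ell0$ and $G\succeq_m0$, then $FG\succeq_{\ell+m}0$.

Put $\kappa=1+(q-2)z$. Then $\lambda=(1+\kappa)/P$ and $1-\lambda z=\kappa\theta$. The coefficients of $P^{2s}$ are non-decreasing up to degree $s$. Hence, for $k\ge1$,
$$1-z^k\succeq_{2s}0,\qquad \theta\succeq_{2s+1}0,\qquad 1-\lambda z^k=(1-z^{k-1})+z^{k-1}\kappa\theta\succeq_{2s+1}0. \tag{7}$$
In particular, $\Theta_h\ge0$ and $\langle J_L\rangle\ge0$.

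Given a *center* $c\in\Sigma_q^m$, the *weight* of an event $\mathcal E\subseteq\Sigma_q^m$ is
$$W(\mathcal E)=P^{-m}\sum_{y\in\mathcal E}z^{d_H(y,c)}.$$
Weights behave like probabilities with independent coordinates. The total weight is $1$, and weights multiply for events that depend on disjoint sets of coordinates. If $\mathcal E$ depends on only $\ell$ coordinates, then $W(\mathcal E)\succeq_\ell0$.

### C. Two observations and a lemma

**Observation 1.** Let $c\in\Sigma_q^{n-1-m}$, let $M\ge0$ be an integer, and let $D$ be an integer-valued function with $0\le D(y)\le d_H(y,c)$. The number of $y$ with $M+d_H(y,c)-D(y)\le s$ is
$$\Big\langle\frac{z^M}{P^m}\Big(\frac1{1-z}+\sum_{k\ge1}z^{-k}W(D\ge k)\Big)\Big\rangle.$$
The first term counts those $y$ with $M+d_H(y,c)\le s$. The term with index $k$ counts those with $M+d_H(y,c)=s+k$.

For $x,x'\in\Sigma_q^n$ and $y\in\Sigma_q^{n-1}$, we always write
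$$f_j=d_H(y,x_{\setminus j}),\qquad g_j=d_H(y,x'_{\setminus j}),\qquad S=\{j:x_j\ne x'_j\}.$$

**Observation 2.** We have
$$f_{j+1}-f_j=\mathbf 1[y_j=x_{j+1}]-\mathbf 1[y_j=x_j],$$
and likewise for $g$ and $x'$. Also, as in [7], for $j\le j'$ both $d_H(x_{\setminus j},x'_{\setminus j'})$ and $d_H(x_{\setminus j'},x'_{\setminus j})$ are at least $|S\setminus[j,j']|$.

Take $x_{\setminus i}$ as center, and follow the walk $f_j-f_i$ as $j$ moves from $i$ to a position $i^*$ on either side of $i$. Suppose $x$ changes symbol $r$ times on this interval. Each change gives an independent step $+1$, $-1$ or $0$, with respective weights
$$1/P,\qquad z/P,\qquad (q-2)z/P.$$
All other steps are zero.

The *drop of $f$ from $i$ to $i^*$* is $D=f_i-\min f_j$, the minimum being over this interval. Put $p_k(r)=W(D\ge k)$. Let $e_k(r)$ be the weight of the event that the walk never reaches height $k$. Thus $p_0=1$, $e_0=0$ and
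$$1\succeq_r e_{k+1}\succeq_r e_k\succeq_r0.$$

**Lemma 2.** *The following hold.*

1. $p_k=z^k(1-e_k)$.
2. $\sum_{k\ge1}(z^{-k}-1)p_k=r\theta$.
3. *If an event forces the final height to be at most $t$, its weight has no terms of degree less than $(r-t)/2$. In particular, $p_k(r)\equiv z^k$ when $r\ge2s$.*

*Proof.* 1) Negate all steps up to the first visit to $-k$. This is a bijection onto the walks that reach $k$, and it multiplies the weight by $z^{-k}$.

2) Reversing the order of the steps shows that the maximum height minus the final height has the same weight distribution as $D$. The weighted means of the maximum height, the final height and $D$ are $\sum_{k\ge1}(1-e_k)$, $r\theta$ and $\sum_{k\ge1}p_k$. Now apply 1).

3) A walk with $m$ of its $r$ steps different from $+1$ ends at height at least $r-2m$, and its weight is divisible by $z^m$. This proves the first assertion. Hence, for $k\ge1$ and $r\ge2s$, every term of $z^ke_k$ has degree at least $(r+k+1)/2>s$. $\blacksquare$

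Parts 1) and 2) give
$$\frac1{1-z}+\sum_{k\ge1}z^{-k}p_k=\Gamma+r\theta-\sum_{k\ge1}z^ke_k. \tag{8}$$
By Observation 1, we obtain the following form of the ball size (compare [6]):
$$|B(x)|=\langle\Gamma+r(x)\theta\rangle\qquad\text{if } r(x)\ge2s. \tag{9}$$

## III. Methodology

### A. Arbitrary pairs

For $h\ge2$, put
$$\Xi_h=hI_{h-1}+2\sum_{k=1}^{h-1}(k+1)I_k.$$
We group the common reads by the first and last elements of $S$ lying between the two deletions. This grouping also appears in [7] and [10, Lemma 3]. A reflection maps each group into a single intersection of Hamming balls.

**Lemma 3.** *Let $d_H(x,x')=h\ge2$.*

1. $|B(x,x')|\le2I_0+\Xi_h+(n-h)I_h$.
2. *If $x,x'$ is not a block pair, then*
$$|B(x,x')|\le I_0+I_1+\Xi_h+2(h+1)I_h+(n-h-1)\Theta_h.$$

*Proof.* Call $y\in B(x,x')$ *diagonal* if $\max\{f_j,g_j\}\le s$ for some $j$.

*Diagonal reads.* The positions $j\in S$ contribute at most $hI_{h-1}$ reads, and the other positions at most $(n-h)I_h$. We also need a second bound for the other positions. They contribute nothing if $h>2s$, so assume $h\le2s$.

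Let $[j_0,j_1]$ be a maximal interval disjoint from $S$, and let $r$ be the number of symbol changes in it. The walks $f$ and $g$ have the same steps there. Their common drop $D$ from $j_0$ to $j_1$ does not involve the $h$ coordinates where $x_{\setminus j_0}$ and $x'_{\setminus j_0}$ differ. The interval contributes the reads with $\max\{f_{j_0},g_{j_0}\}-D\le s$. Fix those $h$ coordinates, apply Observation 1, and sum using (4). The number of such reads is
$$\Big\langle H_h\Big(\frac1{1-z}+\sum_{k\ge1}z^{-k}p_k(r)\Big)\Big\rangle\le\langle H_h(\Gamma+r\theta)\rangle\le2I_h+r\Theta_h, \tag{10}$$
by (8) and $\Gamma=\frac2{1-z}-1$. There are at most $h+1$ such intervals, and their values of $r$ sum to at most $n-h-1$. Together they contribute at most $2(h+1)I_h+(n-h-1)\Theta_h$.

*Other reads.* Choose $j,j'$ with $f_j\le s$, $g_{j'}\le s$ and $|j-j'|$ minimal. Suppose $j<j'$. By minimality, $f>s$ on $[j+1,j']$ and $g>s$ on $[j,j'-1]$. Hence $f_j=g_{j'}=s$. The difference $f-g$ changes sign on $[j,j']$, so this interval meets $S$. Let $i\le i'$ be its first and last elements in $S$, and put
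$$k=f_i-s\ge0,\qquad k'=g_{i'}-s\ge0.$$

Form $\tilde y$ from $y$ as follows. For $l\in[j,i-1]$, apply to $y_l$ the permutation exchanging the symbols $x_l$ and $x_{l+1}$. For $l\in[i',j'-1]$, apply the one exchanging $x'_l$ and $x'_{l+1}$. This negates the corresponding steps of $f$ and of $g$, respectively.

The centers $x_{\setminus i}$ and $x'_{\setminus i'}$ agree in all these coordinates, and the distance to each center decreases by $k+k'$. Thus
$$d_H(\tilde y,x_{\setminus i})=s-k',\qquad d_H(\tilde y,x'_{\setminus i'})=s-k.$$
Given $i$, $i'$ and $\tilde y$, these distances determine $k$ and $k'$. Then $j$ is the largest index $j\le i$ with $f_j(\tilde y)-f_i(\tilde y)=k$, and $j'$ is the smallest index $j'\ge i'$ with $g_{j'}(\tilde y)-g_{i'}(\tilde y)=k'$. So $y$ can be recovered.

It follows that the pair $(i,i')$ accounts for at most $I_m$ reads, where $m=d_H(x_{\setminus i},x'_{\setminus i'})\ge|S\setminus[i,i']|$. For $0\le t\le h-1$, exactly $t+1$ pairs $i\le i'$ in $S$ have $|S\setminus[i,i']|=t$. The case $j>j'$ is symmetric. So there are at most $2\sum_{t=0}^{h-1}(t+1)I_t$ non-diagonal reads, which proves 1).

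The two terms $I_0$ come from $i=\min S$ and $i'=\max S$. One of them can be replaced by $I_1$ unless $x_{\setminus i}=x'_{\setminus i'}$ and $x_{\setminus i'}=x'_{\setminus i}$. These equalities give $x_{l+1}=x'_l$ and $x'_{l+1}=x_l$ for $i\le l<i'$, so they force a block pair. (This characterization is well known; see [5], [8].) This proves 2). $\blacksquare$

### B. Block pairs with $L\le2s$

For a block pair, the union of the two balls is easier to count than their intersection.

**Lemma 4.** *For $1\le L\le2s$, the maximum of $|B(x,x')|$ over all $L$-block pairs is $N_L$.*

*Proof.* After renaming symbols and possibly reversing both sequences, we may assume
$$x=uA_L(01)v,\qquad x'=uA_L(10)v,\qquad |u|\le|v|.$$
Then $|v|\ge2s+1$. Write $T=T_L$ and $R=R_L$.

**Step 1: We may assume $r(v)\ge2s$.** Suppose $x_j=x_{j+1}$ inside $v$. Delete one of these two symbols from both sequences, obtaining $\bar x,\bar x'$. Let $b_t$ be the intersection size of their single-deletion $t$-substitution balls. Coordinate $j$ of $y$ adds $\mathbf 1[y_j\ne x_j]$ to every value of $f$ and $g$, so
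$$|B(x,x')|=b_s+(q-1)b_{s-1}.$$
For any symbol $a$, reads in which the last symbol is not deleted already give $|B(\bar xa,\bar x'a)|\ge b_s+(q-1)b_{s-1}$. Choose $a$ different from the last symbol of $\bar x$. Repeating this operation makes $v$ repeat-free without decreasing the intersection.

**Step 2: The union.** Put $i=|u|+1$ and $i'=|u|+L$. Write $y=y'wy''$ with $|y'|=|u|$ and $|w|=L-1$. For $j\in[L]$,
$$f_{|u|+j}=d_H(y'y'',uv)+\phi_j,\qquad g_{|u|+j}=d_H(y'y'',uv)+\psi_j.$$
Let $U,U'$ be the drops of $f,g$ from $i$ to $1$, and let $V,V'$ be their drops from $i'$ to $n$. The first two depend only on $y'$, and the last two only on $y''$.

If $u$ is empty, then $U=U'=0$. Otherwise, let $a$ be its last symbol and let $D$ be the common drop of $f,g$ from $i-1$ to $1$. Then
$$U=\max\{0,\ D-\mathbf 1[y_{i-1}=a]+\mathbf 1[y_{i-1}=0]\}, \tag{11}$$
and $U'$ is the same with $\mathbf 1[y_{i-1}=1]$ as the last term. Hence $|U-U'|\le1$, and similarly $|V-V'|\le1$. Since $\phi_1=\psi_L$ and $\psi_1=\phi_L$, it follows that
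$$\min_j\min\{f_j,g_j\}=d_H(y'y'',uv)+M_w-\max\{\mu_w,X,Y\},$$
where
$$(X,Y)=\begin{cases}(U,V')&\text{if }\phi_1<\psi_1,\\ (U',V)&\text{if }\phi_1>\psi_1,\\ (\max\{U,U'\},\max\{V,V'\})&\text{if }\phi_1=\psi_1.\end{cases}$$
With center $uv$, let $\alpha_k=W(X\ge k)$ and $\beta_k=W(Y\ge k)$. These depend on $w$ only through the three cases above. Observation 1 gives $|B(x)\cup B(x')|=\langle\sum_w\pi_w\Psi_w\rangle$, where
$$\Psi_w=\frac1{1-z}+\sum_{k\ge1}z^{-k}(\alpha_k+\beta_k-\alpha_k\beta_k)+\sum_{k=1}^{\mu_w}z^{-k}(1-\alpha_k)(1-\beta_k). \tag{12}$$

**Step 3: The contribution of each side.** Define
$$\eta_{w,k}=\lambda_w-z^{-k}\alpha_k,\qquad \sigma_w(u)=\sum_{k\ge1}(z^{-k}-\lambda_w)\alpha_k.$$
If $u$ is empty, then $\eta_{w,k}=\lambda_w$ and $\sigma_w(u)=0$.

Suppose $u$ is nonempty. Let $\rho=r(u)+1$ be its number of runs. Put $\epsilon=0$ if its last symbol is $0$ or $1$, and $\epsilon=1$ otherwise. Then
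$$r(u0)+r(u1)=2\rho-1+\epsilon.$$
For unbalanced $w$, Lemma 2 gives $\eta_{w,k}=e_k(r)$ and $\sigma_w(u)=r\theta$. Here $r=r(u0)$ if $\phi_1<\psi_1$, and $r=r(u1)$ if $\phi_1>\psi_1$.

For balanced $w$, write $p_k=p_k(r(u))$ and $e_k=e_k(r(u))$. Conditioning on $y_{i-1}$ in (11) gives
$$\begin{array}{lll}
\epsilon=0:& P\alpha_k=\kappa p_k+zp_{k-1},& P\eta_{w,k}=\kappa e_k+e_{k-1};\\[2pt]
\epsilon=1:& P\alpha_k=p_{k+1}+(q-3)zp_k+2zp_{k-1},& P\eta_{w,k}=ze_{k+1}+(q-3)ze_k+2e_{k-1}.
\end{array} \tag{13}$$
Summing over $k\ge1$,
$$\sum z^{-k}\alpha_k=\lambda\sum z^{-k}p_k+\frac{1+\epsilon(1-p_1)}{P},\qquad \sum\alpha_k=\sum p_k+\frac{z+\epsilon(z-p_1)}{P}.$$
Using Lemma 2, $1-\lambda z=\kappa\theta$ and $\kappa+p_1=P-ze_1$, we obtain
$$\sigma_w(u)=\theta\Big(\lambda\rho-\frac1P+\epsilon\Big(1-\frac{ze_1}{P}\Big)\Big)\qquad(w\text{ balanced}). \tag{14}$$

The mirror images of these formulas hold for $v$. Since $r(v)\ge2s$, they give $\beta_k\equiv\lambda_wz^k$. Both $z^{-k}\alpha_k$ and, for $k\le\mu_w$, $z^{-k}\pi_w$ are power series. So we may use this congruence in the products in (12), and get
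$$\pi_w\Psi_w\equiv\pi_w\Big(\frac{1+\lambda_w^2z}{1-z}+\sigma_w(u)+\sigma_w(v)+\sum_{k=1}^{\mu_w}\big[z^{-k}(1-\lambda_wz^k)^2+\eta_{w,k}(1-\lambda_wz^k)\big]\Big).$$

Now subtract the size of the union from $|B(x)|+|B(x')|$. These sizes are given by (9), with
$$r(x)+r(x')=2(L-1)+r(u0)+r(u1)+r(0v)+r(1v).$$
The sum of $\pi_w$ over either unbalanced class is $1-T-R$. Therefore
$$|B(x,x')|=\langle C_L+G(u)+G(v)\rangle, \tag{15}$$
where, with $\sigma(u)$ denoting the value of $\sigma_w(u)$ for balanced $w$,
$$G(u)=(T+R)\,\theta\,\big(r(u0)+r(u1)\big)-T\sigma(u)-E(u),\qquad E(u)=\sum_w\pi_w\sum_{k=1}^{\mu_w}\eta_{w,k}(1-\lambda_wz^k).$$
The series $G(v)$ is the mirror image, in which $E(v)\equiv0$.

For empty $u$ we have $G(u)=-E_L$. For nonempty $u$, (14) and $2-\lambda=qz/P$ give
$$G(u)=\rho\,\theta H_L-J_L-(1-\epsilon-\delta_{q,2})\theta R+\epsilon\,\theta\frac{ze_1}{P}T-E(u). \tag{16}$$

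**Step 4: Maximization.** In (16) we have $\rho\le|u|$ and $1-\epsilon-\delta_{q,2}\ge0$. For a side with at least $2s$ symbol changes, the last two terms vanish modulo $z^{s+1}$. Hence
$$\langle G(v)\rangle\le|v|\Theta_L-\langle J_L\rangle, \tag{17}$$
with equality if $v$ is repeat-free and, when $q\ge3$, begins with $2$.

We claim that
$$\langle G(u)\rangle\le|u|\Theta_L-\min\{\langle J_L\rangle,\langle E_L\rangle\}. \tag{18}$$
This is clear for empty $u$, so let $u$ be nonempty and put $\ell=|u|+L+2s\le n-1$. We have $\pi_w\succeq_{L-1}0$ and $\eta_{w,k}\succeq_{|u|}0$. By (7), every summand of $E(u)$ is therefore $\succeq_\ell0$. This proves (18) when $\epsilon=0$. Assume now that $\epsilon=1$, so $q\ge3$.

*Case 1: $L\le2$.* Every $\mu_w$ is zero, so $E_L=0$ and the minimum in (18) is zero. The claim follows from
$$J_L-\theta\frac{ze_1}{P}T=\theta\frac{z(q-1-e_1)}{P}T\succeq_\ell0.$$

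*Case 2: $L\ge3$.* If a balanced $w$ contains a $0$ or a $1$, then $\phi_j$ is not constant. As $\phi_j+\psi_j=2M_w$, this gives $\mu_w\ge1$. The remaining balanced words contribute $T^0=((q-2)z/P)^{L-1}$ to $T$.

Keep only the summands of $E(u)$ with $w$ balanced and $k=1$. By (13), these satisfy $\eta_{w,1}\succeq_{|u|}(q-2)ze_1/P$. Thus
$$E(u)\succeq_\ell\ \theta\frac{ze_1}{P}\,(q-2)\kappa\,(T-T^0).$$
The words consisting of $00$ followed by $L-3$ symbols outside $\{0,1\}$ are balanced. They show that $(q-2)^2z(T-T^0)\succeq_{L-1}T^0$. Since $(q-2)\kappa\succeq_0 1+(q-2)^2z$, we get
$$(q-2)\kappa(T-T^0)\succeq_{L-1}T.$$
So $E(u)\succeq_\ell\theta ze_1T/P$, and (16) gives (18).

Equations (15), (17) and (18) yield $|B(x,x')|\le N_L$. For equality, choose $v$ with equality in (17). If $\langle E_L\rangle\le\langle J_L\rangle$, take $u$ empty. Otherwise take $u$ repeat-free of length $2s+1$, ending with $2$ when $q\ge3$. In both cases (18) is an equality. $\blacksquare$

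### C. Block pairs with $L>2s$

**Lemma 5.** *Every $L$-block pair with $L>2s$ satisfies $|B(x,x')|\le N_\infty$. Equality holds if $L\ge6s+2$ and $r(u),r(v)\ge2s$.*

*Proof.* Assume $|u|\le|v|$, and let the block occupy $[i,i']$. Let $\Omega$ be the set of $y$ such that $f_j\le s$ and $g_{j'}\le s$ for some $j\le j'$. Define $\Omega'$ in the same way with $j\ge j'$. Then $B(x,x')=\Omega\cup\Omega'$.

For $y\in\Omega$, Observation 2 gives
$$|S\setminus[j,j']|\le2s<L. \tag{19}$$
In particular, $j\le i'$ and $j'\ge i$. Take the center $x_{\setminus i}=x'_{\setminus i'}$, so that $f_i=g_{i'}$. Counting as in Observation 1,
$$|\Omega|=\Big\langle\frac1{1-z}+\sum_{k\ge1}z^{-k}W(\mathcal E_k)\Big\rangle.$$
Here $\mathcal E_k$ is the event that $f_j\le f_i-k$ and $g_{j'}\le g_{i'}-k$ for some $j\le j'$ with $j\le i'$ and $j'\ge i$.

Fix $k$. Let $\alpha=z^k(1-e)$ be the weight of the event that the drop of $f$ from $i$ to $1$ is at least $k$. Let $\beta=z^k(1-e')$ be the corresponding weight for $g$ from $i'$ to $n$. Here $e,e'$ are the appropriate values of $e_k$.

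Inside the block, $f+g$ is constant. So $f_j-f_i$ is a prefix sum, and $g_{j'}-g_{i'}$ a suffix sum, of the same $L-1$ steps. Let $\gamma$ be the weight of the event that some prefix and some suffix disjoint from it both have sum $-k$. Then
$$W(\mathcal E_k)=\alpha\beta+\big(\alpha(1-\beta)+(1-\alpha)\beta\big)p_k(L-1)+(1-\alpha)(1-\beta)\gamma.$$

Negating the shortest such prefix and suffix gives $\gamma=z^{2k}(1-\gamma')$. Here $\gamma'$ is the weight of the event that there is no disjoint prefix and suffix both of sum $k$. That event forces the total sum to be at most $2k-1$. By Lemma 2, every term of $z^k\gamma'$ has degree at least $L/2>s$. Hence $z^{-k}\gamma\equiv z^k$. Since also $p_k(L-1)\equiv z^k$, we obtain
$$z^{-k}W(\mathcal E_k)\equiv z^kF_uF_v,\qquad F_u=z^{-k}\alpha+1-\alpha,\qquad F_v=z^{-k}\beta+1-\beta.$$

Put $F=2-z^k$. Then $F_u=F-(1-z^k)e$ and $F_v=F-(1-z^k)e'$, so
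$$F^2-F_uF_v=F(1-z^k)e+F_u(1-z^k)e'.$$
We have $F\succeq_{2s}0$ and $F_u\succeq_{|u|}0$. The two terms on the right are therefore $\succeq_\ell0$ with $\ell=4s+|u|$ and $\ell=|u|+2s+|v|$, respectively. Both indices are at most $n-1$. Thus $|\Omega|\le N_\infty/2$, with equality if $r(u),r(v)\ge2s$. Exchanging $x$ and $x'$ gives the same for $\Omega'$.

Finally, let $L\ge6s+2$ and suppose $y\in\Omega\cap\Omega'$. By (19) and its analogue for $\Omega'$, there are $j_1\le i+2s$ and $j_2\ge i'-2s$ with $f_{j_1},f_{j_2}\le s$. But the block alternates, so $d_H(x_{\setminus j_1},x_{\setminus j_2})\ge L-1-4s>2s$. This contradiction shows that $\Omega$ and $\Omega'$ are disjoint. $\blacksquare$

## IV. Proofs of Theorems 1 and 2

Two more lemmas show that only block pairs can be extremal.

**Lemma 6.** *For every $h\ge2$,*
$$N_h\ge2I_0-I_{h-1}-(h+1)I_h+(n-h-1)\Theta_h.$$

*Proof.* If $h>2s$, then $N_h=N_\infty\ge2I_0$ by (7). Let $h\le2s$, and take an $h$-block pair with $u$ empty and $v$ repeat-free. By Lemma 4, it suffices to find enough common reads of this pair.

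The sequences $x_{\setminus h}$ and $x'_{\setminus h}$ are common subsequences of $x$ and $x'$, at Hamming distance $h-1$. Their Hamming balls supply $2I_0-I_{h-1}$ common reads.

Next consider the left side of (10) for the interval $[h+1,n]$, where $r=n-h-1$. Its term with index $k$ counts common reads with $\max\{f_{h+1},g_{h+1}\}=s+k$. If $k\ge h+2$, then both $f_{h+1}$ and $g_{h+1}$ are at least $s+2$. Hence $f_h,g_h>s$, and these reads have not been counted yet. By Lemma 2,
$$\sum_{k\ge h+2}z^{-k}p_k=r\theta+\sum_{k\ge1}p_k-\sum_{k=1}^{h+1}(1-e_k)\ \succeq_r\ r\theta-(h+1).$$
Since $\langle H_h\rangle\le I_h$, there are at least $r\Theta_h-(h+1)I_h$ such reads. $\blacksquare$

**Lemma 7.** *If $d_H(x,x')=h\ge1$, then $|B(x,x')|\le N_h$. The inequality is strict unless $x,x'$ is a block pair.*

*Proof.* Lemmas 4 and 5 cover block pairs, and hence the case $h=1$. For other pairs, by Lemmas 3 and 6 it suffices to prove that
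$$\Delta:=I_1+2\sum_{k=1}^{h-1}(k+1)I_k+(h+1)(I_{h-1}+3I_h)<I_0.$$
We use Lemma 1. If $h=2$, then $\Delta=8I_1+9I_2\le\frac{17}{20}I_0$.

If $h\ge3$, grouping the indices $2j-1$ and $2j$ gives
$$2\sum_{k\ge1}(k+1)I_k\le\sum_{j\ge1}(4j+1)10^{-j}I_0=\tfrac{49}{81}I_0.$$
The last term of $\Delta$ is at most $0.26\,I_0$ for $h=3$. For $h\ge4$ it is at most $2(h+1)10^{-\lfloor h/2\rfloor}I_0\le0.12\,I_0$. Therefore $\Delta\le(0.05+\frac{49}{81}+0.26)I_0<I_0$. $\blacksquare$

*Proof of Theorem 1.* We first evaluate (2) for $L=2$. Here
$$T_2=\frac{(q-2)z}{P},\qquad R_2=\frac zP,\qquad \sum_w\pi_w=\lambda,\qquad E_2=0.$$
The identity
$$\frac{1+\lambda^2z}{1-z}=\Gamma+\frac{z(2+\theta)}{P} \tag{20}$$
gives
$$C_2=\frac{qz}{P}\Gamma+2\theta-\frac{(q-2)z^2(2+\theta)}{P^2}.$$
Also $J_2=\theta\big(\delta_{q,2}z/P+(q-1)(q-2)z^2/P^2\big)$. Substituting these and (5) into (2) yields (1).

Now let $h=d_H(x,x')$.

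*Case 1: $h=2$.* Lemma 7 gives $|B(x,x')|\le N_2$, with strict inequality unless the pair is a $2$-block pair.

*Case 2: $h\ge3$.* By Lemma 1, we have $hI_{h-1}+(n-h)I_h\le3I_2+(n-3)I_3$, $I_3\le\frac9{26}I_2$, and
$$2\sum_{k\ge1}(k+1)I_k\le4I_1+6I_2+3\sum_{j\ge2}(4j+1)\Big(\frac3{13}\Big)^{j-1}I_2\le(2q+15.18)I_2.$$
So Lemma 3 gives
$$|B(x,x')|\le2I_0+\Big(\frac9{26}(n-3)+2q+18.18\Big)I_2.$$
On the other hand, Lemmas 6 and 1 give
$$N_2\ge2I_0+\Big(\frac{12}{13}(n-3)-\frac q2-3\Big)I_2.$$
Since $I_2>0$ and
$$\frac{15}{26}(n-3)\ge\frac{15}{26}(5q+37)>2.5q+21.18,$$
we conclude that $|B(x,x')|<N_2$.

The value $N_2$ is attained by Lemma 4. $\blacksquare$

**Example 1.** The equality conditions in the proof of Lemma 4 show that the following pairs attain $N_2$:
$$\begin{aligned}
q\ge3:&\quad x=012\,A_{n-3}(01), & x'&=102\,A_{n-3}(01);\\
q=2:&\quad x=01\,A_{n-2}(01), & x'&=10\,A_{n-2}(01).
\end{aligned}$$
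These are the pairs used in [7] for $s=1$. They remain extremal for every $s$ with $n\ge40s+5q$.

*Proof of Theorem 2.* Lemma 7 gives the upper bound. Each $N_L$ with $d\le L\le2s$ is attained by Lemma 4.

To attain $N_\infty$, take $L=\max\{d,6s+2\}$. Then $L\le n-4s-2$, so we can choose $u$ and $v$ repeat-free, each of length at least $2s+1$. Lemma 5 gives $|B(x,x')|=N_\infty$. This proves the general formula.

For $d=1$, Theorem 1 reduces the maximum to $\max\{N_1,N_2\}$. When $L=1$ we have $T_1=1$ and $R_1=E_1=0$. By (20), $C_1=\Gamma-z(2+\theta)/P$, and $J_1=(q-1)z\theta/P$. Substituting into (2) gives (3). $\blacksquare$

**Remark 1.** The maximum in Theorem 2 is not always attained at $L=d$. For fixed $q$ and $s$, (1) and (3) give
$$N_1-N_2=\big((q-2)s-(q-1)\big)\frac{(q-1)^{s-1}n^s}{s!}+O(n^{s-1}).$$
So for large $n$, the worst uncoded pair differs in one symbol if $(q-2)s>q-1$, and by an adjacent transposition if $(q-2)s<q-1$.

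## V. Conclusions and Future Work

For $n\ge40s+5q$ and $1\le d\le n-4s-2$, we determined the largest intersection of two $q$-ary single-deletion $s$-substitution balls whose centers are at Hamming distance at least $d$. In this range, $1+\max_{L\ge d}N_L$ distinct reads suffice for every code of minimum Hamming distance at least $d$, and no smaller number suffices for all such codes.

The constants in the length condition have not been optimized, and our proof does not cover shorter lengths. For $3\le d\le2s$, the answer is the largest of at most $2s-1$ explicit numbers, and a simple rule for selecting it would be useful. The corresponding exact problem with two or more deletions is not addressed here.
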